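# Dimension-free approximation of full-conformal regions in multi-task kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-conformal prediction turns a vector-valued kernel predictor into a confidence region, at the cost of one fit per candidate output. Razafindrakoto, Celisse and Lacaille enclose this region in an ellipsoid computed from a single fit, and bound the excess volume. With $p$ tasks, $n$ observations and regularization $\lambda\ge n^{-1/2}$, we show that their ellipsoid can be $\exp(c\sqrt p/(\lambda n))$ times as large as the region it encloses, even when their bound tends to zero. From the same fit we build a smaller enclosure whose *relative* excess volume is bounded independently of $p$. The rate is $n^{1/\gamma}/(\lambda n)$ for convex Lipschitz losses, separable kernels, sub-Gaussian noise with a bounded density, and inter-task eigenvalues decaying like $l^{-\gamma}$. A matching lower bound holds for every enclosure that uses the same information. We also treat general matrix-valued kernels, smooth losses, and a covariance matrix estimated from the training data.

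## 1 Introduction

In multi-task regression, one predictor returns $p$ related outputs. A standard construction minimizes a regularized empirical risk over a reproducing kernel Hilbert space (RKHS) of vector-valued functions (Micchelli and Pontil, 2005). The links between tasks are described by a covariance matrix $\Gamma$, whose eigenvalues decay quickly when the links are strong.

Full-conformal prediction (**FullCP**; Vovk et al., 2005) equips such a predictor with a region of guaranteed coverage, without splitting the data. Its definition involves a new fit for each candidate output. Johnstone and Ndiaye (2022) compute boundary points along finitely many directions, which need not enclose the region. Bhattacharyya et al. (2026) correct generic approximations so as to obtain coverage $1-2\alpha$. Gibbs and Candès (2025) study coverage when the inputs are high-dimensional.

Another approach uses algorithmic stability to compute a region that *contains* the FullCP-region. For scalar outputs it is due to Ndiaye (2022), and was developed by Lee and Zhang (2025) and Razafindrakoto et al. (2026a). The closest work to ours is Razafindrakoto et al. (2026b), hereafter RCL, which treats vector outputs. Its main result (Theorem 35) concerns the excess volume, or *thickness*, of an ellipsoid called **StableCP**. If the eigenvalues of $\Gamma$ are $O(l^{-\gamma})$ with $\gamma>1$, it gives, with high probability,

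$$
\mathrm{THK}\le \frac{\rho\kappa^2}{\lambda(n+1)}\,a(p)\,b(p)\,p^{-\frac{\gamma+1}{2}p}.\tag{1}
$$

Here $\rho$ and $\kappa$ are constants of the loss and the kernel, and $a(p)$ is bounded. Up to a factor exponential in $p$, the term $b(p)$ is the $(p-1)$-th power of a bound on the radius.

The right-hand side of (1) can vanish as $p\to\infty$, but the volume of the FullCP-region then vanishes too. So (1) does not show that the two regions have comparable sizes. We study the *relative thickness*, which is the thickness divided by the volume of the FullCP-region.

We make three contributions.

1. We construct an enclosure, **AnisoCP**, from the same fit as StableCP. It lies inside the StableCP-region, so it satisfies (1) whenever StableCP does. Its relative thickness is bounded uniformly in $p$ (Theorem 14).
2. We prove that the relative thickness of StableCP grows exponentially with $\sqrt p$. For separable kernels bounded away from zero, we also prove that the rate of AnisoCP is optimal among single-fit enclosures (Theorem 17).
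3. We prove a thickness bound when the covariance matrix is estimated, allowing $p$ up to the order $n/\log n$ (Theorem 19). RCL assess this case only numerically.

For $\lambda\ge n^{-1/2}$, under the conditions of these theorems, the rates are as follows.

| Region | Kernel and loss | Relative thickness |
|---|---|---|
| StableCP | separable, Lipschitz | at least $\exp\big(c\sqrt p/(\lambda n)\big)-1$ |
| AnisoCP | separable, Lipschitz | $O\big(n^{1/\gamma}/(\lambda n)\big)$ |
| AnisoCP | separable, $\beta$-smooth | $O\big([(\beta/\lambda)^{1/(2\gamma)}+\sqrt{\log n}]/(\lambda n)\big)$ |
| AnisoCP | general, Lipschitz | $O\big(n^{(\gamma+1)/(2\gamma)}/(\lambda n)\big)$ |

Coverage remains distribution-free. For the rates, a noise assumption replaces the bounded-output assumption of RCL, and neither implies the other. The gain concerns a growing number of tasks: for fixed $p$, the order is still $1/(\lambda n)$.

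Section 2 fixes the framework and Section 3 gives the new stability bound. Sections 4 and 5 treat a known and an estimated covariance matrix. The proofs are in the appendices.

## 2 Statistical framework

This section recalls the predictor and the conformal region considered by RCL.

### 2.1 Multi-task regression in an RKHS

Let $n\ge2$ and $N=n+1$. The pairs $(X_i,Y_i)_{i\le N}$ are copies of $(X,Y)\in\mathcal X\times\mathbb R^p$. We observe $D=(X_i,Y_i)_{i\le n}$ and $X_N$. Let $\mathcal H$ be an RKHS with kernel $K:\mathcal X^2\to\mathbb R^{p\times p}$. Let $\Gamma$ be positive definite, with eigenvalues $\mu_1\ge\dots\ge\mu_p$, and put $\nu_l=\mu_l/\mu_1$.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\mathcal V$ for Lebesgue measure. The RKHS norm and the operator norm are both written $\|\cdot\|$.

**Assumption 1.** For some $\rho>0$ and $\beta\in(0,\infty]$,

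$$\ell\in\mathcal L(\rho,\beta).\tag{Loss}$$

This class consists of the Borel functions $\ell:\mathbb R^p\times\mathbb R^p\to\mathbb R$, bounded from below, such that each $\ell(y,\cdot)$ is convex and $\rho$-Lipschitz. When $\beta<\infty$, each $\ell(y,\cdot)$ must also have a $\beta$-Lipschitz gradient.

The choice $\beta=\infty$ is the setting of RCL.

**Assumption 2.** For some $\kappa>0$ and every $x\in\mathcal X$,

$$K(x,x)\preceq\kappa^2\Gamma.\tag{BdK}$$

This is also the kernel assumption of RCL. We call $K$ *separable* if $K=k\Gamma$ for a scalar kernel $k$. Assumptions 1 and 2 are in force throughout.

**Definition 3 (Predictors).** For $\lambda>0$ and $y\in\mathbb R^p$, let

$$
\hat f=\operatorname*{argmin}_{f\in\mathcal H}\sum_{j\le n}\ell(Y_j,f(X_j))+\lambda N\|f\|^2,
$$

$$
\hat f_y=\operatorname*{argmin}_{f\in\mathcal H}\sum_{j\le n}\ell(Y_j,f(X_j))+\ell(y,f(X_N))+\lambda N\|f\|^2 .
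$$

Both objectives are continuous and strongly convex, so the minimizers exist and are unique. They are the predictors $\hat f_{\lambda^+;D}$ and $\hat f_{\lambda;D^y}$ of RCL.

### 2.2 Conformal prediction

**Notation 4.** Fix $\alpha\in[1/N,1)$. Let $q_\alpha(a_i)$ be the $\lceil N(1-\alpha)\rceil$-th smallest of $a_1,\dots,a_n$. Put

$$
r_i=\Gamma^{-1/2}(Y_i-\hat f(X_i)),\qquad z(y)=\Gamma^{-1/2}(y-\hat f(X_N)),\qquad \Delta_i(y)=\Gamma^{-1/2}(\hat f_y-\hat f)(X_i),
$$

$$
Q=q_\alpha(|r_i|),\qquad \tau=\frac{\rho\kappa^2\sqrt{\mu_1}}{2\lambda N}.
$$

With Mahalanobis scores, the candidates whose conformal p-value exceeds $\alpha$ form the region

$$
\widehat C^{\rm full}=\big\{y\in\mathbb R^p:\ |z(y)-\Delta_N(y)|\le q_\alpha(|r_i-\Delta_i(y)|)\big\}.\tag{2}
$$

For exchangeable data, $\mathbb P(Y_N\in\widehat C^{\rm full})\ge1-\alpha$ (Vovk et al., 2005). Dropping the $\Delta_i$ gives the *plug-in region* $C^0=\{y:|z(y)|\le Q\}$, which has no such guarantee.

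## 3 Approximate full-conformal prediction

We first say how enclosures are compared, and then give the stability bound on which ours rests.

### 3.1 Thickness and relative thickness

**Definition 5.** For a measurable set $C\supseteq\widehat C^{\rm full}$, let

$$
\mathrm{THK}(C)=\mathcal V(C\setminus\widehat C^{\rm full}),\qquad \mathrm{RTHK}(C)=\frac{\mathrm{THK}(C)}{\mathcal V(\widehat C^{\rm full})}.
$$

If the candidates are restricted to a set $\mathcal Y\subset\mathbb R^p$, every region is intersected with $\mathcal Y$, and upper bounds on $\mathrm{THK}$ remain valid.

The upper StableCP-region of RCL is

$$
C^{\rm st}=\{y:|z(y)|\le q_\alpha(|r_i|+\tau_i)+\tau_N\},\qquad
\tau_i=\frac{\rho\,\|\Gamma^{-1/2}K(X_i,X_i)\Gamma^{-1/2}\|^{1/2}\|K(X_N,X_N)\|^{1/2}}{2\lambda N}.
$$

It contains $\widehat C^{\rm full}$ because $|\Delta_i(y)|\le\tau_i$ (RCL, Lemmas 18 and 20). It is thus enlarged by the same amount in all $p$ whitened directions.

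### 3.2 An anisotropic stability bound

The perturbations $\Delta_i(y)$ can only reach the size $\tau$ in a limited number of directions. To count them, put

$$\mathcal N(t)=\sum_{l\le p}\min(1,t\nu_l).$$

This is a version of the effective dimension of Caponnetto and De Vito (2007). In particular, $\mathcal N(1)=\operatorname{tr}\Gamma/\mu_1$.

**Definition 6 (Shape matrices).** Let

$$
L^2=\min\Big\{4n^2,\ \frac{\beta\kappa^2\mu_1}{8\lambda}\Big\},\qquad \Pi=\operatorname{diag}(\pi_1,\dots,\pi_N)=\operatorname{diag}\Big(\frac{L^2}{n},\dots,\frac{L^2}{n},1\Big).
$$

If $K$ is separable, set, in an eigenbasis of $\Gamma$ and for every $i\le N$,

$$
M_i=\operatorname{diag}\big(\min\{1,(1+L^2)\nu_l\}\big)_{l\le p},\qquad m=\mathcal N(1+L^2).
$$

Otherwise, let $\mathbf K$ be the block Gram matrix of $X_1,\dots,X_N$, let $\mathbf K_i$ be its $i$-th block row, and set

$$
M_i=\kappa^{-2}\Gamma^{-1/2}\mathbf K_i\big(\mathbf K+\kappa^2\mu_1\Pi^{-1}\otimes I_p\big)^{-1}\mathbf K_i^{\top}\Gamma^{-1/2},\qquad m=\min\{p,\ \mathcal N(1)+n\mathcal N(L^2/n)\}.
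$$

In both cases $1\le m\le p$, and $M_i$ does not depend on the outputs.

**Lemma 7 (Anisotropic stability).** *For every $i\le N$, we have $0\preceq M_i\preceq I$ and $\operatorname{tr}M_i\le m$. Moreover, for all $y,u\in\mathbb R^p$,*

$$
|\Delta_i(y)|\le\tau,\qquad |\langle u,\Delta_i(y)\rangle|\le2\tau\,|M_i^{1/2}u|.
$$

The proof is in Appendix A.2. The first inequality is classical uniform stability (Bousquet and Elisseeff, 2002; Audiffren and Kadri, 2013). The second also uses the fact that $\hat f_y-\hat f$ is a kernel expansion whose coefficients are differences of subgradients. These coefficients are bounded, so the expansion cannot move far along eigenvectors of $\Gamma$ with small eigenvalues.

## 4 Known inter-task covariance matrix

This section constructs AnisoCP, bounds its relative thickness, and proves the lower bounds.

### 4.1 Non-conformity scores and approximations

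Let $w_i=|M_i^{1/2}r_i|$. By Lemma 7, for every candidate $y$,

$$
|r_i|^2-4\tau w_i\le|r_i-\Delta_i(y)|^2\le|r_i|^2+4\tau w_i+\tau^2.\tag{3}
$$

The quantiles of the two outer terms are

$$q_-=q_\alpha(|r_i|^2-4\tau w_i),\qquad q_+=q_\alpha(|r_i|^2+4\tau w_i+\tau^2).$$

### 4.2 Explicit computation

For $P\succeq0$, write $\mathcal E(P)=P^{1/2}\mathbb B$. For $R,t>0$ and $M\succeq0$, define

$$
P(R,t,M)=(1+\eta)\Big(R^2I+\frac{4t^2}{\eta}M\Big),\qquad\text{where }\eta=\frac{2t}{R}\sqrt{\frac mp}.
$$

The set $\mathcal E(P(R,t,M))$ is a classical outer ellipsoid of the sum $R\mathbb B+\mathcal E(4t^2M)$ (Kurzhanski and Vályi, 1997).

**Definition 8 (AnisoCP-regions).** The upper region is

$$
C^{\rm up}=C^{\rm st}\cap\big\{y:\ z(y)\in\mathcal E\big(P(\sqrt{q_+},\tau,M_N)\big)\big\}.
$$

If $Q>0$, put $\eta_-=2\tau\sqrt{m/p}\,/Q$ and

$$P_-=\frac{q_-}{1+\eta_-}I-\frac{4\tau^2}{\eta_-}M_N.$$

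The lower region is $C^{\rm lo}=\{y:z(y)\in\mathcal E(P_-)\}$ if $Q>0$ and $P_-\succ0$, and is empty otherwise.

**Proposition 9 (Sandwiching).** *For every data set,*

$$C^{\rm lo}\subseteq\widehat C^{\rm full}\subseteq C^{\rm up}\subseteq C^{\rm st}.$$

*In particular, $\mathbb P(Y_N\in C^{\rm up})\ge1-\alpha$ for exchangeable data.*

The proof is in Appendix B.2. Only $\hat f$ has to be trained. For a separable kernel, once the residuals are expressed in an eigenbasis of $\Gamma$, the additional cost is $O(np)$.

### 4.3 Finite-sample upper bound on the relative thickness

We begin with a bound that can be evaluated on the data. Let $w=\max\{w_i:\ |r_i|\le Q+4\tau\}$.

**Lemma 10 (Empirical bound).** *Suppose that $Q>0$ and that*

$$
\varepsilon:=\frac{\tau p}{Q}\Big(\sqrt{\frac mp}+\frac wQ\Big)\le\frac18 .
$$

*Then $\mathrm{THK}(C^{\rm up})\le5\varepsilon\,\mathcal V(C^0)$ and $\mathrm{RTHK}(C^{\rm up})\le7\varepsilon$.*

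The proof is in Appendix B.3. RCL deduce (1) from their Lemma 33, which, for $K(x,x)=\kappa^2\Gamma$, reads

$$
\mathrm{THK}(C^{\rm st})\le4\,\frac{\tau p}{Q}\Big(1+\frac{2\tau}{Q}\Big)^{p-1}\mathcal V(C^0).
$$

Up to a constant, Lemma 10 replaces the factor $(1+2\tau/Q)^{p-1}$ by $\sqrt{m/p}+w/Q$. The following assumptions let us control $m$, $w$ and $Q$. The first two are taken from RCL.

**Assumption 11.** We have $\mathbb E|\ell(Y,0)|<\infty$, and the risk $f\mapsto\mathbb E\,\ell(Y,f(X))$ has a minimizer $f_{\mathcal H}$ in $\mathcal H$ with

$$\|f_{\mathcal H}\|\le C_{\mathcal H}.\tag{SRC}$$

**Assumption 12.** For some $\gamma>1$ and every $l\le p$,

$$\mu_l\le C_\Gamma l^{-\gamma}.\tag{EVD}$$

**Assumption 13.** The observations are independent, and $|\Gamma^{-1/2}\mathbb E[Y|X]|\le B$. Given $X$, the whitened noise $\xi=\Gamma^{-1/2}(Y-\mathbb E[Y|X])$ has a density bounded by $(s\sqrt{2\pi e})^{-p}$, and

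$$\mathbb E\big[e^{\langle u,\xi\rangle}\,\big|\,X\big]\le e^{\sigma^2|u|^2/2}\quad\text{for all }u\in\mathbb R^p.\tag{Noise}$$

We refer to the whole of Assumption 13 as (Noise). It expresses that $\Gamma$ gives the scale of the noise. It holds with $\sigma$ and $s$ independent of $p$ when $\xi$ is standard Gaussian, or uniform on $[-\sqrt3,\sqrt3]^p$. In the second example $|\Gamma^{-1/2}Y|\le B+\sqrt{3p}$, which is a regime where (1) vanishes as $p\to\infty$.

Fix a risk level $\delta\in(0,1)$ and a number $\varsigma$ with

$$0<\varsigma\le\tfrac s2\big(\delta(1-\alpha)\big)^{1/p}.$$

The value $s\delta(1-\alpha)/2$ is admissible for all $p$. The value $s/(2e)$ is admissible once $p\ge\log\frac1{\delta(1-\alpha)}$. Put

$$
\Lambda=\sqrt{\mathcal N(1)}+\sqrt{\log(8n/\delta)}+B+\kappa C_{\mathcal H}+\tau\sqrt{n\log(e/\delta)} .
$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\varsigma$. They may change from line to line.

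**Theorem 14 (Dimension-free relative thickness).** *Assume (SRC) and (Noise), and let $\bar\varepsilon=\tau\min\{\sqrt p,\ \sqrt m+\Lambda\}$. If $\bar\varepsilon\le c$, then with probability at least $1-3\delta$,*

$$
\mathrm{THK}(C^{\rm up})\le C\bar\varepsilon\;\mathcal V(\widehat C^{\rm full}).
$$

*If (EVD) also holds, then*

$$
\bar\varepsilon\le\frac{C'}{\lambda n}\min\Big\{\sqrt p,\ \ E+\sqrt{\log n}+\frac1{\lambda\sqrt n}\Big\},
$$

*where $C'$ depends only on $\rho,\kappa,C_\Gamma,\gamma,C_{\mathcal H},B,\delta$, and*

$$
E=\begin{cases}\min\{n^{1/\gamma},\ (\beta/\lambda)^{1/(2\gamma)}\}&\text{if }K\text{ is separable},\\[2pt] \min\{n^{(\gamma+1)/(2\gamma)},\ (\beta/\lambda)^{1/2}\}&\text{otherwise}.\end{cases}
$$

The proof is in Appendix C.2. Since $\gamma>1$, we always have $E=o(n)$. For fixed $\lambda$, the ratio $\mathcal V(C^{\rm up})/\mathcal V(\widehat C^{\rm full})$ therefore tends to one uniformly in the number of tasks, with no smoothness of the loss.

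As an example, the loss $p^{-1/2}\sum_l\log\cosh(y_l-u_l)$ has $\rho=1$ and $\beta=p^{-1/2}$. For $\lambda\ge n^{-1/2}$ and $p\ge\lambda^{-2}$, the rate is then $\sqrt{\log n}/(\lambda n)$ for every admissible kernel.

### 4.4 Lower bounds

A lower bound on the thickness requires an accurate estimate of the FullCP-region itself. The next result gives one for every admissible kernel and loss.

**Theorem 15.** *Assume (SRC) and (Noise). If $\tau\Lambda\le c$, then with probability at least $1-3\delta$,*

$$
\mathcal V(\widehat C^{\rm full}\,\triangle\,C^0)\le C\tau\Lambda\,\mathcal V(C^0).
$$

The proof is in Appendix D.1. The dimension $m$ does not appear, because $\hat f_y$ depends on $y$ only through one subgradient. All possible perturbations then lie in a Lipschitz image of a single ellipsoid of small Gaussian width. One fit does not reveal where that image lies, and an enclosure has to allow for this.

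**Definition 16 (Single-fit enclosure).** Fix $K,\Gamma,\lambda,\alpha,\rho,\beta$. A *single-fit enclosure* maps $(D,X_N,\hat f)$ to a measurable subset of $\mathbb R^p$. This subset must contain $\widehat C^{\rm full}$ for every $D$, every $X_N$ and every loss in $\mathcal L(\rho,\beta)$.

StableCP and AnisoCP are single-fit enclosures. Procedures that refit or evaluate derivatives of the loss are outside this class. This includes the influence-function method of Razafindrakoto et al. (2026a).

**Theorem 17.** *Assume (SRC), (Noise) and $\tau\Lambda\le c$. Let $K=k\Gamma$ with $k(x,x)=\kappa^2$ for all $x$.*

*(i) If $p\ge C\Lambda^2$, then with probability at least $1-4\delta$,*

$$\mathrm{RTHK}(C^{\rm st})\ge\exp(c\tau\sqrt p)-1 .$$

*(ii) Suppose that $k(x,x')\ge k_0\kappa^2$ for some $k_0>0$ and all $x,x'$, that $\ell\in\mathcal L(\rho/2,\beta)$, and that $m\ge C\Lambda^2$. Then, with probability at least $1-6\delta$, every single-fit enclosure $\widetilde C$ for $\mathcal L(\rho,\beta)$ satisfies*

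$$\mathrm{RTHK}(\widetilde C)\ge c\tau\sqrt m .$$

*In (ii), the constants also depend on $k_0$.*

The proof is in Appendix D.2. Gaussian and Laplacian kernels on bounded input sets satisfy the conditions on $k$. Part (ii) holds for each loss in $\mathcal L(\rho/2,\beta)$, and not only for a worst-case one.

When $m\ge C\Lambda^2$ and $\tau\sqrt m\le c$, Theorems 14 and 17 match up to a constant. For instance, take $\mu_l=l^{-\gamma}$, $\beta=\infty$ and $\lambda\ge n^{-1/2}$, with $n$ and $p/\log n$ large. The best relative thickness of a single-fit enclosure is then of exact order

$$\frac{\min\{\sqrt p,\ n^{1/\gamma}\}}{\lambda n}$$

whenever this quantity is small.

## 5 Estimated inter-task covariance matrix

The scores now use the empirical covariance of the outputs. The matrix $\Gamma$ is only a working matrix attached to the kernel through (BdK), and $\operatorname{Cov}(Y)$ is unknown.

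### 5.1 Non-conformity scores and explicit computation

Let $a>0$, let $\bar Y$ be the mean of $Y_1,\dots,Y_n$, and set

$$
\widehat\Gamma=\frac1n\sum_{i\le n}(Y_i-\bar Y)(Y_i-\bar Y)^\top+\frac{aN}{n}I .
$$

RCL use the empirical covariance of $Y_1,\dots,Y_n,y$, plus $aI$. This matrix equals

$$
\widehat\Gamma_y=\frac nN\Big(\widehat\Gamma+\frac1N(y-\bar Y)(y-\bar Y)^\top\Big).\tag{4}
$$

Let $\widehat C^{\rm full}_{\rm est}$ be the region (2) with $\widehat\Gamma_y$ in place of $\Gamma$. With $J=\widehat\Gamma^{-1/2}\Gamma^{1/2}$, put

$$
\hat r_i=Jr_i,\qquad \hat\tau=\|J\|\tau,\qquad \widehat M_i=\frac{JM_iJ^\top}{\|J\|^2},\qquad t=\widehat\Gamma^{-1/2}(\hat f(X_N)-\bar Y),
$$

$$
\hat q_+=q_\alpha\big(|\hat r_i|^2+4\hat\tau|\widehat M_i^{1/2}\hat r_i|+\hat\tau^2\big).
$$

If $\hat q_+\ge N$, let $C^{\rm up}_{\rm est}=\mathbb R^p$. Otherwise, put $\theta=\hat q_+/(N-\hat q_+)$ and $R_+^2=\theta N+\theta(1+\theta)(|t|+\hat\tau)^2$, and let

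$$
C^{\rm up}_{\rm est}=\hat f(X_N)+\theta\big(\hat f(X_N)-\bar Y\big)+\widehat\Gamma^{1/2}\mathcal E\big(P(R_+,(1+\theta)\hat\tau,\widehat M_N)\big).
$$

**Proposition 18.** *For every data set, $\widehat C^{\rm full}_{\rm est}\subseteq C^{\rm up}_{\rm est}$. In particular, $C^{\rm up}_{\rm est}$ has coverage at least $1-\alpha$ for exchangeable data.*

The proof is in Appendix E.1. The rank-one update (4) is also exploited by RCL and, for a predictor trained on separate data, by Henderson et al. (2024). Unlike the G-EllipsoidCP-region of RCL, our ellipsoid is not centred at the prediction. The shift accounts for the effect of the candidate on the covariance estimate.

### 5.2 Finite-sample upper bound on the relative thickness

**Theorem 19.** *Assume (SRC), (Noise), $\operatorname{Cov}(Y)\succeq\varsigma^2\Gamma$ and $a\le\mu_p$. Let*

$$
\hat\varepsilon=\tau(\sqrt m+\Lambda)+\frac{(p+\Lambda^2)\Lambda^2}{n}.
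$$

*If $\hat\varepsilon\le c$, then with probability at least $1-6\delta$,*

$$
\mathcal V(C^{\rm up}_{\rm est}\setminus\widehat C^{\rm full}_{\rm est})\le C\hat\varepsilon\;\mathcal V(\widehat C^{\rm full}_{\rm est}).
$$

*Here the constants also depend on $B$.*

The proof is in Appendix E.2. Under (EVD) and for $\lambda\ge n^{-1/2}$, estimating the covariance adds $O((p+\log n)\log n/n)$ to the dimension-free rate. We do not claim that this additional term is optimal.

## Appendix A. Concerning the stability bound

### A.1 Preliminary properties

Let $K_j=K(\cdot,X_j):\mathbb R^p\to\mathcal H$, so that $K_j^*f=f(X_j)$. By (BdK),

$$
\|K_jg\|\le\kappa|\Gamma^{1/2}g|\le\kappa\sqrt{\mu_1}\,|g|,\qquad |\Gamma^{-1/2}f(X_j)|\le\kappa\|f\|.\tag{5}
$$

For $I\subseteq[n]=\{1,\dots,n\}$ and $b\in\mathcal H$, let $F_I(b)$ minimize

$$\sum_{j\in I}\ell(Y_j,f(X_j))+\lambda N\|f\|^2+\langle b,f\rangle .$$

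The losses are convex and continuous. Hence $f=F_I(b)$ if and only if $2\lambda Nf+b+\sum_{j\in I}K_jg_j=0$ for some subgradients $g_j$ of $\ell(Y_j,\cdot)$ at $f(X_j)$. Subtracting two such equations and using the monotonicity of subgradients gives

$$
\|F_I(b)-F_I(b')\|\le\frac{\|b-b'\|}{2\lambda N}.\tag{6}
$$

In the same way, there are subgradients $g_j$ and $g_j'$, of norm at most $\rho$, with

$$
2\lambda N\hat f=-\sum_{j\le n}K_jg_j,\qquad 2\lambda N\hat f_y=-\sum_{j\le N}K_jg'_j .\tag{7}
$$

Consequently, for every $i\le n$,

$$
\hat f=F_{[n]}(0)=F_{[n]\setminus i}(K_ig_i),\qquad \hat f_y=F_{[n]}(K_Ng_N')=F_{[n]\setminus i}(K_ig'_i+K_Ng'_N).\tag{8}
$$

### A.2 Proof of Lemma 7

Let $h=\hat f_y-\hat f$. By (5), (6) and (8), $\|h\|\le\tau/\kappa$, and so $|\Delta_i(y)|\le\tau$.

*Size of the coefficients.* Put $d_j=g'_j-g_j$ for $j\le n$ and $d_N=g_N'$. Then $2\lambda Nh=-\sum_{j\le N}K_jd_j$. Taking the inner product with $h$ gives

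$$
\sum_{j\le n}\langle d_j,h(X_j)\rangle\le\rho\kappa\sqrt{\mu_1}\,\|h\|-2\lambda N\|h\|^2\le\frac{\rho^2\kappa^2\mu_1}{8\lambda N}.
$$

If $\beta<\infty$, the Baillon–Haddad inequality (Bauschke and Combettes, 2017) gives $|d_j|^2\le\beta\langle d_j,h(X_j)\rangle$ for $j\le n$. In every case $|d_j|\le2\rho$. Therefore $\sum_{j\le n}|d_j|^2\le\rho^2L^2/n$, and

$$
\sum_{j\le N}\frac{|d_j|^2}{\pi_j}\le2\rho^2.\tag{9}
$$

*Separable kernels.* By (9) and Cauchy–Schwarz, $\sum_j|d_j|\le\rho\sqrt{2(1+L^2)}$. Since $|k|\le\kappa^2$,

$$
|\langle u,\Delta_i(y)\rangle|=\frac{\big|\sum_jk(X_i,X_j)\langle\Gamma^{1/2}u,d_j\rangle\big|}{2\lambda N}\le\sqrt2\,\tau\Big(\sum_l(1+L^2)\nu_lu_l^2\Big)^{1/2}.
$$

Write $u=u'+u''$, where $u'$ keeps the coordinates with $(1+L^2)\nu_l\ge1$. Apply the bound $\tau|u'|$ to $u'$ and the last display to $u''$. By Cauchy–Schwarz, the sum is at most $\sqrt3\,\tau|M_i^{1/2}u|$. The claims about $M_i$ follow from its definition.

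*General kernels.* Let $A_j=\pi_jK_jK_j^*/(\kappa^2\mu_1)$ and $A=\sum_{j\le N}A_j$. By (9) and Cauchy–Schwarz, for every $\phi\in\mathcal H$,

$$|\langle\phi,h\rangle|\le\sqrt2\,(\tau/\kappa)\|A^{1/2}\phi\|.$$

Split $\phi$ into $\phi'=A(I+A)^{-1}\phi$ and $\phi''=(I+A)^{-1}\phi$. Then $\|\phi'\|^2+\|A^{1/2}\phi''\|^2=\langle\phi,A(I+A)^{-1}\phi\rangle$, so

$$
|\langle\phi,h\rangle|\le\frac\tau\kappa\big(\|\phi'\|+\sqrt2\|A^{1/2}\phi''\|\big)\le\sqrt3\,\frac\tau\kappa\,\langle\phi,A(I+A)^{-1}\phi\rangle^{1/2}.
$$

Write $A=S^*S$ with $Sf=\big(\sqrt{\pi_j/(\kappa^2\mu_1)}\,f(X_j)\big)_{j\le N}$. The identity $A(I+A)^{-1}=S^*(I+SS^*)^{-1}S$ shows that

$$M_i=\kappa^{-2}\Gamma^{-1/2}K_i^*A(I+A)^{-1}K_i\Gamma^{-1/2}.$$

Taking $\phi=K_i\Gamma^{-1/2}u$ proves the required inequality.

Since $\|K_i\Gamma^{-1/2}\|\le\kappa$, we have $0\preceq M_i\preceq I$ and

$$
\operatorname{tr}M_i\le\sum_j\operatorname{tr}\big(A_j(I+A)^{-1}\big)\le\sum_j\operatorname{tr}\big(A_j(I+A_j)^{-1}\big)\le\sum_j\mathcal N(\pi_j).
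$$

The last step holds because the $l$-th eigenvalue of $A_j$ is at most $\pi_j\nu_l$, by (BdK). Together with $\operatorname{tr}M_i\le p$, this gives $\operatorname{tr}M_i\le m$. ∎

## Appendix B. Concerning the AnisoCP-regions

### B.1 Preliminary properties

The support function of $\mathcal E(P)$ is $u\mapsto|P^{1/2}u|$. So Lemma 7 says that $\pm\Delta_i(y)\in\mathcal E(4\tau^2M_i)$.

**Lemma 20.** *For $P_1,P_2\succeq0$ and $\eta>0$,*

$$\mathcal E(P_1)+\mathcal E(P_2)\subseteq\mathcal E\big((1+\eta)P_1+(1+\eta^{-1})P_2\big).$$

*In particular, $R\mathbb B+\mathcal E(4t^2M)\subseteq\mathcal E(P(R,t,M))$. If $\operatorname{tr}M\le m$, the latter set has volume at most $\mathcal V(R\mathbb B)\exp(2t\sqrt{pm}/R)$.*

*Proof.* For the inclusions, apply $(x+x')^2\le(1+\eta)x^2+(1+\eta^{-1})x'^2$ to the support functions. For the volume,

$$
\frac12\log\det\frac{P(R,t,M)}{R^2}\le\frac{p\eta}2+\frac{2t^2m}{\eta R^2}=\frac{2t\sqrt{pm}}R .\qquad∎
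$$

### B.2 Proof of Proposition 9

If $y\in\widehat C^{\rm full}$, then (2) and (3) give $|z(y)-\Delta_N(y)|^2\le q_+$. Hence $z(y)\in\sqrt{q_+}\,\mathbb B+\mathcal E(4\tau^2M_N)$. Lemma 20 and the inclusion $\widehat C^{\rm full}\subseteq C^{\rm st}$ give $y\in C^{\rm up}$.

If $y\in C^{\rm lo}$, then Lemma 20 with $\eta=\eta_-$ gives

$$z(y)-\Delta_N(y)\in\mathcal E(P_-)+\mathcal E(4\tau^2M_N)\subseteq\mathcal E(q_-I).$$

By (2) and (3), $y\in\widehat C^{\rm full}$. ∎

### B.3 Proof of Lemma 10

For an index with $|r_i|\le Q$, the right-hand side of (3) is at most $Q^2+4\tau w+\tau^2$.

For an index with $|r_i|\ge Q$, the left-hand side of (3) is at least $Q^2-4\tau w$. This follows from the definition of $w$ if $|r_i|\le Q+4\tau$, and from $w_i\le|r_i|$ otherwise. Thus

$$q_+\le Q^2+4\tau w+\tau^2,\qquad q_-\ge Q^2-4\tau w .$$

Write $\varepsilon=\varepsilon_1+\varepsilon_2$, with $\varepsilon_1=\tau\sqrt{pm}/Q$ and $\varepsilon_2=\tau wp/Q^2$. Since $q_+\ge Q^2$ and $m\ge1$, Lemma 20 gives

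$$
\frac{\mathcal V(C^{\rm up})}{\mathcal V(C^0)}\le\Big(\frac{q_+}{Q^2}\Big)^{p/2}e^{2\varepsilon_1}\le e^{2\varepsilon+\varepsilon^2/2}.
$$

Next, $\eta_-=2\varepsilon_1/p$, and so $P_-/Q^2\succeq I-Z$ with

$$Z=\frac{2\varepsilon_1+4\varepsilon_2}{p}I+\frac{2\varepsilon_1}{m}M_N .$$

We have $Z\succeq0$ and $\operatorname{tr}Z\le4\varepsilon<1$. Hence $P_-\succ0$ and $\det(I-Z)\ge1-4\varepsilon$, which gives $\mathcal V(C^{\rm lo})\ge\sqrt{1-4\varepsilon}\,\mathcal V(C^0)$. By Proposition 9,

$$
\frac{\mathrm{THK}(C^{\rm up})}{\mathcal V(C^0)}\le e^{2\varepsilon+\varepsilon^2/2}-\sqrt{1-4\varepsilon},\qquad \mathrm{RTHK}(C^{\rm up})\le\frac{e^{2\varepsilon+\varepsilon^2/2}}{\sqrt{1-4\varepsilon}}-1 .
$$

Both right-hand sides are convex in $\varepsilon$ and vanish at $0$. At $\varepsilon=1/8$ they are smaller than $5/8$ and $7/8$ respectively. ∎

## Appendix C. Concerning the upper bound on the relative thickness

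### C.1 Preliminary properties

We use the centred case of Hsu et al. (2012, Theorem 1). If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, and $\|A\|\le1$, then

$$
\mathbb P\big(|A\xi|>\sigma(\|A\|_F+\sqrt{2x})\big)\le e^{-x}\qquad(x>0),\tag{10}
$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 21.** *Assume (SRC) and (Noise). Let $A_1,\dots,A_n$ be matrices of operator norm at most one that depend only on the inputs. Each of the following events has probability at least $1-\delta$:*

- *(a) $B+\kappa\|\hat f\|\le3\Lambda$;*
- *(b) $Q\ge2\varsigma\sqrt p-\tau$;*
- *(c) $|A_i\xi_i|\le\sigma(\|A_i\|_F+2\Lambda)$ for all $i\le n$.*

*Proof.* (a) Put $\tau_0=\tau/\kappa$. By (6) and (8),

$$\|\hat f-F_{[n]\setminus i}(0)\|\le\tau_0.\tag{11}$$

Replacing one observation therefore moves $\hat f$ by at most $2\tau_0$. It changes the loss at any point by at most $2\rho\kappa\sqrt{\mu_1}\,\tau_0=4\lambda N\tau_0^2$.

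Let $\mathcal R$ and $\widehat{\mathcal R}$ be the risk and the empirical risk on $D$. Exchanging a training point with an independent copy (Bousquet and Elisseeff, 2002, Lemma 7) gives $\mathbb E[\mathcal R(\hat f)-\widehat{\mathcal R}(\hat f)]\le4\lambda N\tau_0^2$. By the optimality of $\hat f$, and then of $f_{\mathcal H}$,

$$
\frac{\lambda N}{n}\big(\mathbb E\|\hat f\|^2-C_{\mathcal H}^2\big)\le\mathcal R(f_{\mathcal H})-\mathbb E\widehat{\mathcal R}(\hat f)\le4\lambda N\tau_0^2 .
$$

So $\mathbb E\|\hat f\|\le C_{\mathcal H}+2\tau_0\sqrt n$. By McDiarmid's inequality, $\|\hat f\|$ exceeds its mean by more than $\tau_0\sqrt{2n\log(1/\delta)}$ with probability at most $\delta$. Since $2+\sqrt{2\log(1/\delta)}\le3\sqrt{\log(e/\delta)}$, (a) follows.

(b) The function $F_{[n]\setminus i}(0)$ is independent of $(X_i,Y_i)$. By (11), the density bound and the inequality $\mathcal V(\mathbb B)\le(2\pi e/p)^{p/2}$,

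$$\mathbb P(|r_i|\le x)\le\Big(\frac{x+\tau}{s\sqrt p}\Big)^p\qquad(x\ge0).$$

If $Q\le x$, at least $N(1-\alpha)$ residuals have norm at most $x$. By Markov's inequality, $\mathbb P(Q\le x)$ is at most the right-hand side divided by $1-\alpha$. Take $x=2\varsigma\sqrt p-\tau$. If this number is negative, there is nothing to prove.

(c) Condition on the inputs, apply (10) with $x=\log(n/\delta)$, and take a union bound. ∎

On event (a), $|r_i-\xi_i|\le3\Lambda$ for all $i\le n$. Hence, on (a) and (c),

$$|A_ir_i|\le C(\|A_i\|_F+\Lambda).\tag{12}$$

The smallness condition of each theorem implies $\tau\le\min(1,\varsigma/2)$ if $c$ is small enough. Event (b) then gives

$$Q\ge\varsigma\sqrt p\ge2\tau.\tag{13}$$

### C.2 Proof of Theorem 14

Work on events (a), (b) and (c), with $A_i=M_i^{1/2}$. By (12), $w\le C(\sqrt m+\Lambda)$, and (13) then gives $\varepsilon\le C\tau(\sqrt m+\Lambda)$. We also have $m\le p$ and $w\le Q+4\tau\le3Q$, so $\varepsilon\le C\tau\sqrt p$. Thus $\varepsilon\le C\bar\varepsilon\le1/8$ for small $c$, and Lemma 10 gives the first claim.

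Under (EVD), for every $t>0$,

$$
\mu_1\mathcal N(t)=\sum_l\min(\mu_1,t\mu_l)\le C_\Gamma\int_0^\infty\min(1,tx^{-\gamma})\,dx=\frac{\gamma C_\Gamma}{\gamma-1}\,t^{1/\gamma}.
$$

For separable kernels, apply this with $t=1+L^2$. For other kernels, use it together with

$$n\mathcal N(L^2/n)\le\min\{n\mathcal N(4n),\ L^2\mathcal N(1)\}.$$

In both cases $\sqrt{\mu_1m}\le C'(1+E)$. The case $t=1$ also gives

$$\tau\Lambda\le\frac{C'}{\lambda n}\Big(\sqrt{\log n}+\frac1{\lambda\sqrt n}\Big).$$

The second claim follows from the definition of $\tau$. ∎

## Appendix D. Concerning the lower bounds

Let $G$ be standard Gaussian in $\mathbb R^p$ and let $\omega=G/|G|$. The Gaussian width of a bounded set $T$ is $\mathsf W(T)=\mathbb E\sup_{v\in T}\langle G,v\rangle$. We use three classical results.

- **Sudakov–Fernique inequality** (Vershynin, 2018, Theorem 7.2.11). If $\Phi$ is $b$-Lipschitz, then $\mathsf W(\Phi(T))\le b\,\mathsf W(T)$.
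- **Talagrand's comparison theorem** (in the form of Liaw et al., 2017, Theorem 4.1). If $\xi$ is as in (10), then with probability at least $1-e^{-x^2}$,
 $$\sup_{v,v'\in T}|\langle\xi,v-v'\rangle|\le C_0\sigma\big(\mathsf W(T)+x\operatorname{diam}T\big),$$
 where $C_0$ is an absolute constant.
- **Urysohn's inequality** (Pisier, 1989, Chapter 1). A convex body with support function $H$ has volume at most $\mathcal V(\mathbb B)(\mathbb EH(\omega))^p$.

Volume ratios are affine invariant, so we compute them in the coordinate $z$.

### D.1 Proof of Theorem 15

Let $U=\mu_1^{-1/2}\Gamma^{1/2}\mathbb B$. Then $U\subseteq\mathbb B$ and $\mathsf W(U)\le\sqrt{\mathcal N(1)}\le\Lambda$.

*Training scores.* For $i\le n$, define

$$
T_i=\big\{\Gamma^{-1/2}F_{[n]\setminus i}(K_ig+K_Ng')(X_i):\ |g|,|g'|\le\rho\big\}.
$$

Parametrize this set by $(\Gamma^{1/2}g,\Gamma^{1/2}g')/(\rho\sqrt{\mu_1})\in U\times U$. By (5) and (6), the parametrization is $\sqrt2\tau$-Lipschitz. Hence $\mathsf W(T_i)\le2\sqrt2\,\tau\Lambda$ and $\operatorname{diam}T_i\le4\tau$.

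By (8), $\Delta_i(y)\in T_i-T_i$ for every $y$. The set $T_i$ depends only on the inputs and on $(Y_j)_{j\le n,\,j\ne i}$. Condition on these variables, apply the comparison theorem, and take a union bound over $i$. With probability at least $1-\delta$,

$$|\langle\xi_i,\Delta_i(y)\rangle|\le C\tau\Lambda\quad\text{for all }i\le n\text{ and all }y .$$

Work on this event and on events (a) and (b). The same bound then holds with $r_i$ in place of $\xi_i$, so

$$\big||r_i-\Delta_i(y)|^2-|r_i|^2\big|\le C\tau\Lambda .$$

Put $\zeta=C_1\tau\Lambda/p$, with $C_1$ a large enough constant. By (13), for every $y$,

$$
(1-\zeta)Q\le q_\alpha(|r_i-\Delta_i(y)|)\le(1+\zeta)Q.\tag{14}
$$

We choose $c$ so small that $p\zeta\le1/6$.

*Test score.* Let $T$ be the closed convex hull of

$$\big\{\Gamma^{-1/2}\big(F_{[n]}(K_Ng)-\hat f\big)(X_N):\ |g|\le\rho\big\}.$$

The displayed set is a $\tau$-Lipschitz image of $U$. It contains $0$ and every $\Delta_N(y)$. Thus $T\subseteq\tau\mathbb B$ and $\mathsf W(T)\le\tau\Lambda$. Let $H\ge0$ be the support function of $T$. Since $\mathbb E|G|\ge\sqrt{p/2}$, (13) gives

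$$\mathbb EH(\omega)=\frac{\mathsf W(T)}{\mathbb E|G|}\le\zeta Q .$$

*Outer set.* By (14), both $\widehat C^{\rm full}$ and $C^0$ lie in $(1+\zeta)Q\mathbb B+T$. By Urysohn's inequality, this set has volume at most $(1+2\zeta)^p\mathcal V(Q\mathbb B)$.

*Inner set.* Put $Q'=((1-\zeta)^2Q^2-\tau^2)^{1/2}$. By (13), $\tau^2/Q^2\le\zeta$, so $Q'\ge(1-2\zeta)Q$. If $z=x\omega$ with $0\le x\le Q'-H(-\omega)$, then for every $v\in T$,

$$|z-v|^2\le x^2+2xH(-\omega)+\tau^2\le(1-\zeta)^2Q^2 .$$

By (14), all such points lie in both regions. By polar integration and Jensen's inequality, they have volume

$$\mathcal V(\mathbb B)\,\mathbb E\big(Q'-H(-\omega)\big)_+^p\ge(1-3\zeta)^p\,\mathcal V(Q\mathbb B).$$

The symmetric difference therefore has relative volume at most $(1+2\zeta)^p-(1-3\zeta)^p\le C\tau\Lambda$. ∎

### D.2 Proof of Theorem 17

Work on the three events of Appendix D.1, and on event (c) with $A_i=I$. In both parts of the theorem $p\ge\Lambda^2$. So (12), (13) and Theorem 15 give

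$$
\varsigma\sqrt p\le Q\le C\sqrt p,\qquad \mathcal V(\widehat C^{\rm full})\le(1+C\tau\Lambda)\,\mathcal V(C^0).\tag{15}
$$

**Part (i).** Here $\tau_i=\tau$ for all $i$, and $2\tau\le Q$. Therefore

$$\frac{\mathcal V(C^{\rm st})}{\mathcal V(C^0)}=\Big(1+\frac{2\tau}Q\Big)^p\ge e^{p\tau/Q}.$$

By (15), $1+\mathrm{RTHK}(C^{\rm st})\ge\exp(\tau\sqrt p/C-C\tau\Lambda)$. This proves (i) when $p/\Lambda^2$ is large enough.

**Part (ii).** We construct a family of losses that all produce the observed fit $\hat f$, and then measure the union of their FullCP-regions. The first step follows the resisting-oracle idea of Nemirovski and Yudin (1983). See Taylor et al. (2017) for smooth convex interpolation in general.

Use an eigenbasis $e_1,\dots,e_p$ of $\Gamma$. The hypothesis on $m$ gives $2\mathcal N(1)\le m\le(1+L^2)\mathcal N(1)$, so $L\ge1$. The $Y_j$ are almost surely distinct. The subgradients $g_j$ in (7) have norm at most $\rho/2$.

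*Step 1: candidate perturbations.* Call $v\in\mathbb R^p$ *admissible* if

$$v_1=0,\qquad|v|\le1,\qquad\sum_l\frac{v_l^2}{\nu_l}\le L^2 .$$

Put $\vartheta=k_0/6$ and

$$
d=\frac{\rho\vartheta\sqrt{\mu_1}}{n}\Gamma^{-1/2}(e_1-v),\qquad d_N=-\rho e_1,\qquad h=-\frac{\sum_{j\le n}K_jd+K_Nd_N}{2\lambda N}.
$$

Since $1\le L\le2n$ and $\vartheta\le1/6$, we have $|d|^2\le2(\rho\vartheta L/n)^2\le\rho^2/4$. A direct computation gives, for $i\le N$,

$$
\Delta_i^v:=\Gamma^{-1/2}h(X_i)=\tau(a_ie_1+\vartheta b_iv),
$$

where

$$
b_i=\frac1{n\kappa^2}\sum_{j\le n}k(X_i,X_j)\in[k_0,1],\qquad a_i=\frac{k(X_i,X_N)}{\kappa^2}-\vartheta b_i\in[5\vartheta,\,1-\vartheta b_i].
$$

In particular $|\Delta_i^v|\le\tau$. For $j\le n$, using $N\le2n$ and the definition of $L$,

$$
\chi_j:=\langle d,h(X_j)\rangle=\frac{\rho\vartheta\sqrt{\mu_1}\,\tau}{n}\big(a_j-\vartheta b_j|v|^2\big)\ge\frac{\vartheta^2\rho^2\kappa^2\mu_1}{\lambda n^2}\ge\frac{2|d|^2}{\beta}.\tag{16}
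$$

Note that $\chi_j>0$ also when $\beta=\infty$.

*Step 2: a loss that realizes $h$.* Let $\psi_j$ be a primitive of $x\mapsto\min\{1,\max(0,x/\chi_j)\}$. Define

$$
\varphi_j(u)=\langle g_j,u\rangle+\psi_j\big(\langle d,u-\hat f(X_j)\rangle\big)\quad(j\le n),\qquad \varphi_N(u)=\langle d_N,u\rangle .
$$

These functions are convex and $\rho$-Lipschitz. By (16), their gradients are $(\beta/2)$-Lipschitz. For $j\le n$, the gradient of $\varphi_j$ equals $g_j$ at $\hat f(X_j)$ and $g_j+d$ at $(\hat f+h)(X_j)$.

It remains to make them bounded from below. Choose a convex $\Psi:\mathbb R\to\mathbb R$, bounded from below, such that:

- $0\le\Psi'\le1$, and $\Psi'$ is $\beta/(2\rho^2)$-Lipschitz;
- $\Psi'=1$ on a half-line containing the finitely many values $\varphi_j(\hat f(X_j))$ and $\varphi_j((\hat f+h)(X_j))$, $j\le N$.

Set $\ell^v(Y_j,\cdot)=\Psi\circ\varphi_j$ for $j\le n$, and $\ell^v(y,\cdot)=\Psi\circ\varphi_N$ for all other $y$. Then $\ell^v\in\mathcal L(\rho,\beta)$.

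By the optimality conditions, the fit of $\ell^v$ on $D$ is $\hat f$. Its refit is $\hat f+h$ for every $y\notin\{Y_1,\dots,Y_n\}$. So, up to finitely many points, $\widetilde C$ contains the ball

$$\{z:\ |z-\Delta_N^v|\le q_\alpha(|r_i-\Delta_i^v|)\}\tag{17}$$

for every admissible $v$. The exceptional points do not depend on $v$. The same construction with $\varphi_j=\langle g_j,\cdot\rangle$ and $\varphi_N=0$ shows that $\widetilde C$ also contains $Q\mathbb B$, up to these points.

*Step 3: one perturbation for each direction.* Let

$$\Theta=\operatorname{diag}\big(0,\min(1,L^2\nu_2),\dots,\min(1,L^2\nu_p)\big),\qquad m'=\operatorname{tr}\Theta .$$

Then $(m-1)/2\le m'\le m$. Add event (c) with $A_i=\Theta$ and with $A_i=e_1e_1^\top$, which brings the total failure probability to $6\delta$. By (12), $|\Theta r_i|\le C\sqrt m$ and $|\langle r_i,e_1\rangle|\le C\Lambda$ for all $i\le n$.

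For a direction $\omega$ with $\Theta\omega\neq0$, take $v=\Theta\omega/|\Theta^{1/2}\omega|$. This vector is admissible, and $\langle\omega,v\rangle=|\Theta^{1/2}\omega|$. With the data fixed, consider the four inequalities

$$
|G|\le4\sqrt p,\qquad|G_1|\le4,\qquad|\Theta^{1/2}G|^2\ge\frac{m'}2,\qquad \max_i|\langle\Theta r_i,G\rangle|\le\sqrt{2\log(8n)}\,\max_i|\Theta r_i| .
$$

By the Markov, Chebyshev and Gaussian tail bounds, they fail with probabilities at most $1/16$, $1/16$, $8/m'$ and $1/4$. For $m$ large enough, at least half of all directions therefore satisfy

$$
\langle\omega,\Delta_N^v\rangle\ge\tau\,\frac{\vartheta k_0\sqrt{m'/2}-4}{4\sqrt p}\ge c\tau\sqrt{\frac mp},\qquad\max_{i\le n}|\langle r_i,\Delta_i^v\rangle|\le C\tau\Lambda .
$$

*Step 4: volume.* Take such a direction and $z=x\omega$ with $x\ge Q$. By (15), for some constant $c_1>0$,

$$
|z-\Delta_N^v|^2\le x^2-2c_1\tau\sqrt m+\tau^2,\qquad q_\alpha(|r_i-\Delta_i^v|^2)\ge Q^2-C\tau\Lambda .
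$$

If $m/\Lambda^2$ is large enough, $z$ thus belongs to the ball (17) whenever $x^2\le Q^2+c_1\tau\sqrt m$. Polar integration, Bernoulli's inequality and (15) give

$$
\frac{\mathcal V(\widetilde C)}{\mathcal V(C^0)}\ge1+\frac12\Big[\Big(1+\frac{c_1\tau\sqrt m}{Q^2}\Big)^{p/2}-1\Big]\ge1+c_2\tau\sqrt m .
$$

By (15) again,

$$\mathrm{RTHK}(\widetilde C)\ge\frac{c_2\tau\sqrt m-C\tau\Lambda}{1+C\tau\Lambda}\ge c\tau\sqrt m .\qquad∎$$

## Appendix E. Concerning the estimated covariance matrix

In this appendix, $z$ and $\Delta_i$ stand for $Jz(y)$ and $J\Delta_i(y)$. Lemma 7 and (3) remain valid with $\hat r_i$, $\hat\tau$ and $\widehat M_i$, and with the same $m$. Put $v=z+t=\widehat\Gamma^{-1/2}(y-\bar Y)$ and

$$
|u|_v^2:=|u|^2-\frac{\langle u,v\rangle^2}{N+|v|^2}=\min_{b\in\mathbb R}\big\{|u-bv|^2+Nb^2\big\}.\tag{18}
$$

By (4) and the Sherman–Morrison formula,

$$
y\in\widehat C^{\rm full}_{\rm est}\iff|z-\Delta_N|_v^2\le q_\alpha\big(|\hat r_i-\Delta_i|_v^2\big).\tag{19}
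$$

### E.1 Proof of Proposition 18

Suppose that $\hat q_+<N$ and $y\in\widehat C^{\rm full}_{\rm est}$. Put $u=z-\Delta_N$ and $t'=t+\Delta_N$, so that $v=u+t'$. The right-hand side of (19) is at most $\hat q_+$, while $|u|_v^2\ge N|u|^2/(N+|v|^2)$. Hence

$$N|u|^2\le\hat q_+\big(N+|u+t'|^2\big).$$

Completing the square gives

$$|u-\theta t'|^2\le\theta N+\theta(1+\theta)|t'|^2\le R_+^2 .$$

Thus $z-\theta t\in R_+\mathbb B+(1+\theta)\Delta_N$, and Lemma 20 gives the inclusion. Coverage follows because $\widehat\Gamma_y$ and $\hat f_y$ are symmetric functions of the augmented sample. ∎

### E.2 Proof of Theorem 19

*Step 1: the estimated quantities.* The vectors $Z_i=\Gamma^{-1/2}(Y_i-\mathbb EY)$ satisfy the hypothesis of (10) with $\sigma^2+B^2$ in place of $\sigma^2$. For such vectors, with probability at least $1-e^{-x}$,

$$
\Big\|\frac1n\sum_{i\le n}Z_iZ_i^\top-\mathbb EZ_1Z_1^\top\Big\|\le C\Big(\sqrt{\frac{p+x}n}+\frac{p+x}n\Big)
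$$

(Wainwright, 2019, Theorem 6.5). Let

$$S=\Gamma^{-1/2}\widehat\Gamma\,\Gamma^{-1/2},\qquad S_0=\mathbb EZ_1Z_1^\top+\frac{aN}{n}\Gamma^{-1}.$$

The hypotheses give $\varsigma^2I\preceq S_0\preceq CI$. Applying also (10) to the mean $\bar Z$, we obtain, with probability at least $1-2\delta$,

$$|\bar Z|+\|S-S_0\|\le C\sqrt{(p+\Lambda^2)/n}.$$

For small $c$, the matrix $J^\top J=S^{-1}$ then has eigenvalues between two positive constants.

Add events (a) and (b), and event (c) with $A_i=I$ and with $A_i=\varsigma^2M_i^{1/2}S_0^{-1}$. The total failure probability is at most $6\delta$. Put

$$\widehat Q=q_\alpha(|\hat r_i|),\qquad R=\max_{i\le n}|\hat r_i|,\qquad\hat w=\max_{i\le n}|\widehat M_i^{1/2}\hat r_i|.$$

By (12) and (13),

$$
\sqrt p/C\le\widehat Q\le R\le C(\sqrt p+\Lambda),\qquad\hat\tau\le C\tau,\qquad|t|\le C\big(\kappa\|\hat f\|+B+|\bar Z|\big)\le C\Lambda.\tag{20}
$$

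Moreover $|\widehat M_i^{1/2}\hat r_i|=|M_i^{1/2}S^{-1}r_i|/\|J\|$. Comparing $S^{-1}$ with $S_0^{-1}$ gives

$$\hat w\le C(\sqrt m+\Lambda)+C\,\frac{p+\Lambda^2}{\sqrt n}.$$

Since $\tau\sqrt n\le\Lambda$, it follows, for small $c$, that

$$
\hat\tau\hat w+\hat\tau^2\le C\hat\varepsilon,\qquad\widehat Q^2\le\hat q_+\le\widehat Q^2+C\hat\varepsilon\le N/2.\tag{21}
$$

Put $b=\widehat Q^2/N\le1/2$ and $R_0^2=\widehat Q^2/(1-b)$. We compare both regions with the ball $R_0\mathbb B$, measuring volumes in the coordinate $z$.

*Step 2: the enclosure.* On $[\widehat Q^2,N/2]$, the derivative of $x\mapsto\log\frac{x}{1-x/N}$ is at most $2/\widehat Q^2$. So (20) and (21) give $\theta N\le R_0^2e^{C\hat\varepsilon/p}$. We also have $\theta\le1$ and

$$\widehat Q^2\le R_+^2\le\theta N\,(1+C\Lambda^2/N).$$

Lemma 20 then yields

$$\mathcal V(C^{\rm up}_{\rm est})\le e^{C\hat\varepsilon}\,\mathcal V(R_0\mathbb B).\tag{22}$$

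*Step 3: the FullCP-region.* Change variables to $\zeta=z-bv=(1-b)z-bt$, so that $v=(\zeta+t)/(1-b)$. Write $\zeta=x\omega$, with $|\omega|=1$ and $0\le x\le\widehat Q$. By the second expression in (18),

$$
|z-\Delta_N|_v^2\le|\zeta-\Delta_N|^2+Nb^2\le x^2+b\widehat Q^2+4\hat\tau\widehat Q\,|\widehat M_N^{1/2}\omega|+\hat\tau^2 .
$$

By the first expression, for every $i\le n$,

$$|\hat r_i-\Delta_i|_v^2\ge|\hat r_i|^2-4\hat\tau\hat w-\frac{\langle\hat r_i-\Delta_i,v\rangle^2}{N},$$

where

$$|\langle\hat r_i-\Delta_i,v\rangle|\le2\Big(\widehat Q\,|\langle\hat r_i,\omega\rangle|+R|t|+\hat\tau(\widehat Q+|t|)\Big).$$

By (19), $y$ therefore belongs to $\widehat C^{\rm full}_{\rm est}$ whenever $x^2\le(1-b)\widehat Q^2-\Xi(\omega)$, where

$$
\Xi(\omega)=4\hat\tau\widehat Q\,|\widehat M_N^{1/2}\omega|+\hat\tau^2+4\hat\tau\hat w+\frac{12}N\Big(\widehat Q^2\max_i\langle\hat r_i,\omega\rangle^2+R^2|t|^2+\hat\tau^2(\widehat Q+|t|)^2\Big).
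$$

For $\omega$ uniform on the sphere,

$$
\mathbb E|\widehat M_N^{1/2}\omega|\le\sqrt{\frac mp},\qquad\mathbb E\max_i\langle\hat r_i,\omega\rangle^2=\frac1p\,\mathbb E\max_i\langle\hat r_i,G\rangle^2\le\frac{CR^2\log(2n)}p .
$$

With (20) and (21), this gives $p\,\mathbb E\Xi(\omega)/\widehat Q^2\le C\hat\varepsilon$. Polar integration and the inequality $(1-x)_+^{p/2}\ge1-px$, valid for $x\ge0$, yield

$$
\mathcal V(\widehat C^{\rm full}_{\rm est})\ge\frac{\mathcal V(\mathbb B)}{(1-b)^p}\,\mathbb E\big((1-b)\widehat Q^2-\Xi(\omega)\big)_+^{p/2}\ge(1-C\hat\varepsilon)\,\mathcal V(R_0\mathbb B).
$$

Together with (22) and Proposition 18, this proves the theorem. ∎
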